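# Shadow prices in territory division, one cut at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two ways of dividing a region with a probability density among $n$ agents with integrable utility densities $u_i(\cdot)$. The first maximizes total utility subject to prescribed masses. The second maximizes the least utility, with all the $u_i$ positive or all negative. Carlsson, Carlsson and Devulapalli showed that optimal dual prices determine the optimal sub-regions, apart from ties and null sets, and that the boundaries between sub-regions lie on level curves of $u_i-u_j$ or $u_i/u_j$ wherever these utilities are continuous. We prove both theorems, together with strong duality and the existence of optimal partitions, from one elementary lemma. Every agent first claims the whole region, and each pair of agents then settles its dispute with a single cut that does not lower the dual value. A suitable cut exists because an interval is connected. Ties of positive mass are allowed, and no duality theorem, separation theorem, Lyapunov theorem or derivative is used.

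## 1 Introduction

Let $R$ be a polygonal region in the plane with a probability density $f(\cdot)$, and let $u_1(\cdot),\dots,u_n(\cdot)$ be the utility densities of $n$ agents. A partition $R_1,\dots,R_n$ of $R$ gives agent $k$ the mass and the utility

$$\mu(R_k):=\iint_{R_k}f(x)\,dA,\qquad U_k:=\iint_{R_k}f(x)u_k(x)\,dA .$$

Carlsson, Carlsson and Devulapalli [2] study two problems over all such partitions. In the first, masses $q_k\ge0$ with sum $1$ are prescribed:

$$\underset{R_1,\dots,R_n}{\text{maximize}}\ \sum_{k=1}^n U_k\qquad s.t.\qquad \mu(R_k)=q_k\quad\forall k. \tag{1}$$

In the second, the $u_k$ are all positive or all negative, and the masses are free:

$$\underset{R_1,\dots,R_n}{\text{maximize}}\ \min_k U_k. \tag{2}$$

Their main result, Theorems 1 and 3 of [2], says that a vector $\lambda^*$ of optimal dual variables, or *shadow prices*, describes the optimal partitions. Almost every point goes to an agent who maximizes $u_k(x)-\lambda_k^*$ in (1), or $\lambda_k^*u_k(x)$ in (2). For continuous utilities, the boundaries therefore lie on level curves of differences or ratios.

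In this paper we give a short, self-contained proof of both theorems. All the difficulty lies in producing one partition that attains the dual value. We obtain it by letting the sub-regions overlap and removing the overlaps one pair at a time. Section 2 proves the lemma that does this, Section 3 deduces the two theorems, and Section 4 recovers a partition from $\lambda^*$ when there are ties.

### Related work

The proofs in [2] apply Lagrange duality in a function space to a fractional relaxation of each problem, and a further argument deals with ties.

Problem (1) is the semi-discrete Monge problem, treated for quadratic costs in [1]. The work closest to ours in aim is that of Geiß, Klein, Penninger and Rote [6], whose geometric proof minimizes the sum of the squared mass errors. Their hypotheses force all bisectors to have measure zero. That excludes two examples in [2], namely $\ell_1$ distances and shortest paths around obstacles. Wolansky [11] treats a more general partition problem using weak compactness and smoothing, and passes from fractional to true partitions by the theorems of Krein–Milman and Lyapunov.

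For problem (2) with positive utilities, existence and equality of the optimal utilities go back to Dubins and Spanier [5]. The description by weighted densities is due to Legut and Wilczyński [8], and the dual problem is studied by Dall'Aglio [3]. This line of work rests on the convexity and compactness of the set of attainable utility vectors; see [4] for an account.

Another familiar route is to minimize the dual function and set its derivative to zero. This is short when ties have no mass. Otherwise one must also describe the subdifferential and realize a suitable subgradient by a partition, using a separation or matching argument. The proof below has none of these stages, and it covers both problems, with or without ties, by the same argument.

We borrow three ideas. Deleting one of two competing options while preserving a necessary condition is how Rado [10] proves Hall's marriage theorem. Using connectedness in place of separation comes from the minimax proofs of Wu [12] and Komiya [7]. Our cuts are threshold sets of the kind used by Neyman and Pearson [9]. To our knowledge, their combination in Lemma 1 is new.

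### Notational conventions

All sets and functions are measurable, each $u_k$ is real-valued, and each $fu_k$ is integrable. We write $d\mu=f\,dA$, and "null" and "almost every" refer to $\mu$. The first coordinate of $x$ is $x_1$. The proofs work unchanged in $\mathbb R^d$.

Moving a null set between sub-regions affects neither problem, so a statement about every optimal partition must disregard null sets. Accordingly, the *boundary between $R_i$ and $R_j$* is the set of $x\in R$ whose neighborhoods all meet both $R_i$ and $R_j$ in positive mass. Remark 4 gives the pointwise form of the theorems, with topological boundaries.

## 2 Settling competing claims

In this section agent $k$ has a *score* $s_k(x,\lambda)$ at the point $x$ under prices $\lambda$. The scores will later be $u_k(x)-\lambda_k$ or $\lambda_ku_k(x)$. Put

$$h(\lambda):=\iint_R\max_k s_k(x,\lambda)\,d\mu .$$

**Lemma 1.** *Let $\Lambda\subseteq\mathbb R^n$ be convex, and let each $s_k(x,\lambda)$ be affine in $\lambda$ and $\mu$-integrable in $x$. Suppose that for each pair $i\ne j$ there are a function $g:R\to\mathbb R$ and a continuous function $c:\Lambda\to\mathbb R$ such that*

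$$s_i(x,\lambda)-s_j(x,\lambda)\ \text{ has the same sign as }\ g(x)-c(\lambda)\qquad\forall x\in R,\ \lambda\in\Lambda. \tag{3}$$

*If $h\ge v$ on $\Lambda$, then there is a partition with*

$$\sum_{k=1}^n\iint_{R_k}s_k(x,\lambda)\,d\mu\ \ge\ v\qquad\forall\lambda\in\Lambda .$$

*Proof.* Call sets $D_1,\dots,D_n$ with union $R$ *good claims* if

$$\iint_R\ \max_{k:\,x\in D_k}s_k(x,\lambda)\,d\mu\ \ge\ v\qquad\forall\lambda\in\Lambda. \tag{4}$$

The claims $D_1=\dots=D_n=R$ are good, and pairwise disjoint good claims are the partition we want. It therefore suffices to show that, given good claims and a pair $i\neq j$, we can divide $D_i\cap D_j$ between $i$ and $j$ so that the claims remain good. Claims only shrink, so doing this once for each pair finishes the proof.

*The cuts.* A *cut at level $a$* is a set

$$\{x\in R: g(x)>a\}\ \cup\ \{x\in R: g(x)=a,\ x_1\le b\},\qquad a,b\in[-\infty,\infty].$$

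Any two cuts are nested. For each $t\in[0,1]$ there is a cut $C_t$ of mass $t$: choose a quantile $a_t$ with

$$\mu\{g>a_t\}\le t\le\mu\{g\ge a_t\},$$

and then choose $b$ by the intermediate value theorem, which applies because vertical lines are null.

Give the part of $D_i\cap D_j$ inside $C_t$ to $i$ and the rest to $j$. Let $H(t,\lambda)$ be the integral in (4) for these new claims. It is convex in $\lambda$. It is continuous in $t$, because passing from $t$ to $t'$ changes the integrand by at most $|s_i-s_j|$, and only on a set of mass at most $|t-t'|$.

By (3), a cut at level $c(\lambda)$ leaves each disputed point with whichever of $i,j$ scores at least as much as the other under $\lambda$. It therefore does not change the integral (4) at that $\lambda$. One such cut is $\{g\ge c(\lambda)\}$; call its mass $\tau(\lambda)$. Nested sets of equal mass differ by a null set, so

$$H(t,\lambda)\ge v\qquad\text{whenever}\quad c(\lambda)=a_t\quad\text{or}\quad t=\tau(\lambda). \tag{5}$$

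*Choosing the cut.* Suppose that no $t$ gives good claims. Then each $t$ has a *witness* $\lambda\in\Lambda$ with $H(t,\lambda)<v$, and (5) shows that $t\ne\tau(\lambda)$. Call $t$ *too small* if it has a witness with $t<\tau(\lambda)$, and *too large* if it has a witness with $t>\tau(\lambda)$.

Both conditions are open in $t$, since the same witness serves for nearby values. Every $t$ satisfies one of them, $0$ is too small, and $1$ is too large. As $[0,1]$ is connected, some $t$ satisfies both. Its two witnesses $\lambda,\lambda'$ obey

$$\mu\{g\ge c(\lambda)\}>t\ge\mu\{g>a_t\},\qquad \mu\{g\ge c(\lambda')\}<t\le\mu\{g\ge a_t\},$$

so $c(\lambda)\le a_t<c(\lambda')$. Hence some $\lambda''$ on the segment from $\lambda$ to $\lambda'$ has $c(\lambda'')=a_t$. Convexity gives $H(t,\lambda'')<v$, contradicting (5). $\square$

## 3 Optimal sub-regions for (1) and (2)

What remains is the usual complementary slackness argument. Say that a partition *follows* $\lambda$ if, for each $k$, almost every $x\in R_k$ satisfies $s_k(x,\lambda)=\max_js_j(x,\lambda)$. Every partition obeys

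$$\sum_{k=1}^n\iint_{R_k}s_k(x,\lambda)\,d\mu\ \le\ h(\lambda),\quad\text{with equality if and only if it follows }\lambda. \tag{6}$$

A partition that follows $\lambda$ has two further properties.

- **(P1)** Almost every point at which agent $i$ alone has the highest score lies in $R_i$.
- **(P2)** If $x$ is on the boundary between $R_i$ and $R_j$, and their scores are continuous at $x$, then $s_i(x,\lambda)=s_j(x,\lambda)$.

The first is immediate. For the second, every neighborhood of $x$ contains points of $R_i$ where $s_i\ge s_j$ and points of $R_j$ where $s_j\ge s_i$.

### 3.1 Sub-regions for (1)

The dual of (1) is

$$\underset{\lambda}{\text{minimize}}\ \iint_R\max_k\{u_k(x)-\lambda_k\}\,d\mu\qquad s.t.\qquad q^T\lambda=0. \tag{7}$$

**Theorem 2** (Theorem 1 of [2])**.** *Problem (1) has an optimal partition, and its value is the infimum in (7). This infimum is attained if all $q_k>0$, or if the $u_k$ are bounded.*

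*Let $\lambda^*$ be any optimal solution of (7). A feasible partition is optimal if and only if it follows $\lambda^*$ for the scores $u_k(x)-\lambda_k$. In particular, for any optimal partition $R_1^*,\dots,R_n^*$:*

1. *almost every $x$ with $u_i(x)-\lambda_i^*>u_j(x)-\lambda_j^*$ for all $j\ne i$ lies in $R_i^*$;*
2. *at each point of the boundary between $R_i^*$ and $R_j^*$ where $u_i$ and $u_j$ are continuous,*
$$u_i(x)-u_j(x)=\lambda_i^*-\lambda_j^*.$$

*Proof.* Take $s_k=u_k-\lambda_k$ and $\Lambda=\{\lambda:q^T\lambda=0\}$. Condition (3) holds with $g=u_i-u_j$ and $c=\lambda_i-\lambda_j$. The number $v:=\inf_\Lambda h$ is finite, because $\max_ks_k\ge\sum_kq_ks_k=\sum_kq_ku_k$ on $\Lambda$. Lemma 1 gives a partition with

$$\sum_kU_k-\sum_k\lambda_k\,\mu(R_k)\ \ge\ v\qquad\text{whenever }q^T\lambda=0 .$$

A linear function that is bounded below on a subspace vanishes there, so the vector of masses is a multiple of $q$. It equals $q$, since both vectors have sum $1$. The partition is thus feasible, and $\sum_kU_k\ge v$.

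For any feasible partition and any $\lambda\in\Lambda$, the left side of (6) is $\sum_kU_k$. So (1) has value $v$, and the partition just found is optimal. Taking $\lambda=\lambda^*$ in (6) shows that a feasible partition is optimal exactly when it follows $\lambda^*$. Statements 1 and 2 are (P1) and (P2).

For attainment, note that $h$ is continuous and that $h(\lambda)\ge\iint_Ru_k\,d\mu-\lambda_k$. On $\{\lambda\in\Lambda:h(\lambda)\le h(0)\}$ each $\lambda_k$ is therefore bounded below. If all $q_k>0$, then $q^T\lambda=0$ bounds each $\lambda_k$ above as well, so this set is compact and a minimizer exists. If instead the $u_k$ are bounded, minimize without the agents having $q_k=0$, and then give those agents prices so high that they never have the highest score. This is optimal, because additional agents cannot lower $h$. $\square$

### 3.2 Sub-regions for (2)

The dual of (2) is

$$\underset{\lambda}{\text{minimize}}\ \iint_R\max_k\{\lambda_ku_k(x)\}\,d\mu\qquad s.t.\qquad\sum_k\lambda_k=1,\quad\lambda_k\ge0\ \ \forall k. \tag{8}$$

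**Theorem 3** (Theorem 3 of [2])**.** *Suppose that all the $u_k$ are positive almost everywhere, or all are negative almost everywhere. Then (2) and (8) have optimal solutions and the same value.*

*Let $\lambda^*$ be any optimal solution of (8). Its entries are positive, and a partition is optimal if and only if it follows $\lambda^*$ for the scores $\lambda_ku_k(x)$ and has $U_1=\dots=U_n$. In particular, for any optimal partition $R_1^*,\dots,R_n^*$:*

1. *almost every $x$ with $\lambda_i^*u_i(x)>\lambda_j^*u_j(x)$ for all $j\ne i$ lies in $R_i^*$;*
2. *at each point of the boundary between $R_i^*$ and $R_j^*$ where $u_i$ and $u_j$ are continuous, $\lambda_i^*u_i(x)=\lambda_j^*u_j(x)$. Wherever the ratio is defined, this reads*
$$\frac{u_i(x)}{u_j(x)}=\frac{\lambda_j^*}{\lambda_i^*}.$$

*Proof.* Changing the $u_k$ on a null set affects neither the integrals nor which partitions follow $\lambda^*$. Until the last step we may thus assume that they have a common sign $\sigma=\pm1$ everywhere.

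Take $s_k=\lambda_ku_k$. The continuous function $h$ attains its minimum $v$ on the simplex in (8). Let $\Lambda$ be the part of that simplex where all $\lambda_k>0$. Condition (3) holds with $g=\sigma u_i/u_j$ and $c=\sigma\lambda_j/\lambda_i$, because $s_i-s_j=\lambda_i|u_j|\,(g-c)$. Lemma 1 gives a partition with $\sum_k\lambda_kU_k\ge v$ for all $\lambda\in\Lambda$. Letting $\lambda$ approach each vertex yields $U_k\ge v$ for all $k$.

On the other hand, (6) shows that every partition satisfies

$$\min_kU_k\ \le\ \sum_k\lambda_k^*U_k\ \le\ h(\lambda^*)=v. \tag{9}$$

So (2) has value $v$, the partition just found is optimal, and a partition is optimal exactly when both inequalities in (9) are equalities. The second is an equality exactly when the partition follows $\lambda^*$. The first is an equality exactly when all the $U_k$ agree, provided that every $\lambda_k^*>0$, which we now check.

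If $\sigma=1$, the highest score is positive everywhere, so $v>0$. Each $R_k^*$ then has positive mass, and $\lambda_k^*u_k$ is the highest score almost everywhere on it. Hence $\lambda_k^*>0$. If $\sigma=-1$, a zero entry would give $h(\lambda^*)=0>h(1/n,\dots,1/n)$, contradicting minimality.

Statements 1 and 2 are (P1) and (P2), applied to the original $u_k$. $\square$

*Remark* 4. Suppose that $f>0$ on $R$, the $u_k$ are continuous, and each $R_k^*$ lies in the closure of its interior. Then every neighborhood of a point in the closure of $R_k^*$ meets $R_k^*$ in positive mass. By continuity, agent $k$ has a highest score at every such point. In both theorems, statement 1 then holds for every $x$, and statement 2 holds on all of $\partial(R_i^*)\cap\partial(R_j^*)$. This is the form in which [2] states them.

## 4 Recovering the partition when there are ties

If ties under $\lambda^*$ are null, statement 1 of either theorem determines the optimal partition up to a null set. Otherwise a finite linear system completes the recovery, as in Section B of the supplement to [2].

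For each non-empty set $I$ of agents, let $T_I$ be the set of points where the agents with the highest score under $\lambda^*$ are exactly those in $I$. For problem (1), put $w=1$ and $m_k=q_k$. For problem (2), put $w=|\max_k\lambda_k^*u_k|$ and $m_k=\lambda_k^*|v|$, where $v$ is the value of (8).

By Theorems 2 and 3, a partition that follows $\lambda^*$ is optimal exactly when $\iint_{R_k}w\,d\mu=m_k$ for all $k$. (In problem (2), this integral equals $\lambda_k^*|U_k|$.) Consider the following system in unknowns $y_{kI}\ge0$, where $k\in I$:

$$\sum_{k\in I}y_{kI}=\iint_{T_I}w\,d\mu\quad\forall I,\qquad\qquad\sum_{I\ni k}y_{kI}=m_k\quad\forall k .$$

It is solvable, because an optimal partition exists and supplies $y_{kI}=\iint_{R_k^*\cap T_I}w\,d\mu$. Given any solution, slice each $T_I$ by vertical lines into pieces on which $w$ has the integrals $y_{kI}$, and give each piece to the corresponding agent $k$. The resulting partition follows $\lambda^*$ and has the required integrals, so it is optimal.
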